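\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Frame Quantization with Random Thresholds:\\
A Sharp Bound on the Coefficient Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector in $\R^d$ is expanded in an arbitrary frame of redundancy $K$,
quantized with independent subtractive dithers and arbitrary step sizes,
and reconstructed as the centroid of its cell. The root-mean-square
coefficient errors, measured in steps, are shown to average at most
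$1/(\sqrt2\,(K+1))$. A repeated basis attains this asymptotically, so in
this measure the factor-of-6 penalty for scalar quantization with random
thresholds is the worst case over all frames and dimensions. For
geometrically uniform unit-norm tight frames with a common step $\Delta$,
the mean-squared error per dimension is at most $\Delta^2/(2(K+1)^2)$,
and with joint entropy coding the high-rate distortion is at most $\pi$
times that of entropy-coded uniform quantization in an orthonormal basis.
These results come from a sharp inequality for a scalar $T$ and a vector
$Y$ with a jointly log-concave density. It implies
$\mmse(T|Y)\le\frac12e^{-2(1-\gamma)}e^{2h(T|Y)}$, where $\gamma$ is
Euler's constant, with equality for Poisson thresholds.
\end{abstract}

\section{Introduction}
How much accuracy can be lost when the coefficients of a frame expansion
are quantized with no coordination among the quantizers? In one
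dimension, with equal steps, the answer is due to Goyal~\cite{Goyal}.
There $K$ independently dithered quantizers with step $\Delta$ give
mean-squared error (MSE)
\begin{equation}
 \frac{\Delta^2}{2(K+1)(K+2)},
 \label{eq:goyal}
\end{equation}
against $\Delta^2/(12K^2)$ for evenly staggered quantizers. The penalty
factor increases to $6$, and with joint entropy coding at high rate it
tends to $6e^{-2(1-\gamma)}\approx2.58$. That paper ends by suggesting an
extension to general frames. Its method needs the distribution of the
cell containing the signal, and for a general frame this cell is a random
polytope with no comparable description. Here we show that the same
constants can be obtained as sharp bounds without finding that
distribution.

Let $\varphi_1,\ldots,\varphi_N$ be nonzero vectors spanning $\R^d$, with
redundancy $K=N/d$, not necessarily an integer. Channel $k$ quantizes
$\ip{\varphi_k}{x}$ using the thresholds $(j+a_k)\Delta_k$,
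$j\in\mathbb Z$. The offsets $a_k$ are independent, uniform on $[0,1)$,
and known to the decoder. The decoder outputs the centroid $\hat x$ of
the set of vectors consistent with all $N$ indexes. Write
\[
 \sigma_k=\Delta_k^{-1}\bigl(\E\ip{\varphi_k}{\hat x-x}^2\bigr)^{1/2},
 \qquad D=d^{-1}\,\E\|\hat x-x\|^2 .
\]
Neither quantity depends on $x$. We prove that for every frame and all
step sizes,
\begin{equation}
 \frac1N\sum_{k=1}^N\sigma_k\ \le\ \frac{1}{\sqrt2\,(K+1)} .
 \label{eq:main}
\end{equation}
No high-resolution approximation is involved. By (\ref{eq:goyal}), a
basis repeated $K$ times has $\sigma_k=1/\sqrt{2(K+1)(K+2)}$, so the
constant $\sqrt2$ cannot be improved in any dimension.

The setting includes dithered oversampled conversion of periodic signals
with any prescribed set of frequencies. It also includes sensors that
measure different linear functionals of one state. In the first example
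symmetry makes all the $\sigma_k$ equal, and (\ref{eq:main}) becomes a
bound on the MSE.

Section~\ref{sec:basic} proves that random thresholds are extremal among
all log-concave problems of scalar estimation. Section~\ref{sec:frames}
deduces (\ref{eq:main}), and Section~\ref{sec:rate} adds entropy coding.
Section~\ref{sec:discussion} compares the results with earlier work and
states what remains open. Entropies are in nats.

\section{Estimation under a Log-Concave Law}
\label{sec:basic}
Let $(T,Y)$ have a log-concave density $p(t,y)$ on $\R\times\R^n$, where
$n\ge0$. We will use Pr\'ekopa's theorem~\cite{Prekopa}: integrating a
log-concave function over some of its variables gives a log-concave
function of the others. Write $\mmse(T|Y)=\E\Var(T|Y)$, and define
\[
 G=\int_{-\infty}^{\infty}H\bigl(1_{\{T>t\}}\mid Y\bigr)\,dt .
\]
This is the information supplied by one additional threshold, integrated
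over its position.

\begin{theorem}
\label{thm:basic}
If $(T,Y)$ has a log-concave density and $T$ is scalar, then
\begin{equation}
 \sqrt{2\mmse(T|Y)}\ \le\ G\ \le\ e^{h(T|Y)-(1-\gamma)} .
 \label{eq:basic}
\end{equation}
Both are equalities when $T=E_1$ and $Y=E_1+E_2$, with $E_1,E_2$
independent standard exponential variables.
\end{theorem}

In the equality case, $E_1$ and $E_2$ are the distances from the signal
to its two neighbors in a Poisson process of thresholds. This is the
large-$K$ limit of the quantizer in~\cite{Goyal}.

The proof uses a substitute for the distribution of cell lengths. Let
$\rho$ and $F$ be the conditional density and distribution function of
$T$ given $Y$. For $s<t$ put
\[
 P(s,t)=\int_s^t\rho,\qquad
 \kappa(s,t)=\frac{\rho(s)\rho(t)}{P(s,t)},
\]
with $\kappa=0$ when its numerator vanishes. For $z>0$ define
\begin{equation}
 \omega(z)=z\,\E\int\kappa(s,s+z)\,ds
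 =z\iint\frac{p(s,y)\,p(s+z,y)}{\int_s^{s+z}p(t,y)\,dt}\,ds\,dy .
 \label{eq:omega}
\end{equation}
If $T$ is conditionally uniform on a cell of length $L$, then
$\omega(z)=\E(1-z/L)_+$ is the probability that $T+z$ lies in the same
cell as $T$. For Poisson thresholds this is an exponential function of
$z$. The next lemma bounds the tail of $\omega$ by that of the
exponential with the same integral.

\begin{lemma}
\label{lem:omega}
For every log-concave pair $(T,Y)$ as above,
\begin{gather}
 0<G\le\frac{\pi}{\sqrt3}\sqrt{\mmse(T|Y)},\qquad 0\le\omega\le1,
 \label{eq:easy}\\
 \int_0^\infty\omega(z)\,dz=G,\qquad
 \int_0^\infty z\,\omega(z)\,dz\ge2\mmse(T|Y),
 \label{eq:moments}\\
 \int_z^\infty\omega\ \le\ Ge^{-z/G}\qquad\text{for all }z\ge0 .
 \label{eq:tail}
\end{gather}
\end{lemma}

\begin{IEEEproof}
\emph{Elementary bounds.}
The binary entropy of $F(t)$ is $\int_{F(t)}^1\ln\frac u{1-u}\,du$. Hence
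\[
 G=\E\int_0^1F^{-1}(u)\ln\frac{u}{1-u}\,du .
\]
The logarithm has mean $0$ and variance $\pi^2/3$ on $(0,1)$, so the
Cauchy--Schwarz inequality gives the upper bound on $G$. Positivity is
clear. Log-concavity gives $P(s,s+z)\ge z\sqrt{\rho(s)\rho(s+z)}$, so
$\omega(z)\le\E\int\sqrt{\rho(s)\rho(s+z)}\,ds\le1$.

\emph{Variance.}
Let $m=m(s,t)$ be the mean of $\rho$ conditioned on $[s,t]$. Then
$m(t,t)=t$ by continuity, and
\begin{equation}
 \frac{\partial m}{\partial s}=\frac{\rho(s)(m-s)}{P(s,t)},\qquad
 \frac{\partial m}{\partial t}=\frac{\rho(t)(t-m)}{P(s,t)} .
 \label{eq:dm}
\end{equation}
The derivative in $t$ of $\int_{-\infty}^t(x-m(-\infty,t))^2\rho(x)\,dx$
is $\rho(t)(t-m(-\infty,t))^2$. Also
$(t-m(-\infty,t))^2=\int_{-\infty}^t2(t-m)\,\partial_sm\,ds$. Therefore
\[
 \Var(T|Y)=2\iint_{s<t}\kappa(s,t)(t-m)(m-s)\,ds\,dt
 \le\frac12\iint_{s<t}\kappa(s,t)(t-s)^2\,ds\,dt .
\]
Taking expectations gives the inequality in (\ref{eq:moments}).

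\emph{A majorant for the tail.}
For $u,v\ge0$ and $z\ge0$ let
\begin{align*}
 \Psi(u,v)&=\int_0^u\!\!\int_0^v\frac{d\beta\,d\alpha}{\alpha+\beta}
 =(u+v)\ln(u+v)-u\ln u-v\ln v,\\
 \Gamma(z)&=\E\int\Psi\bigl(F(s),\,1-F(s+z)\bigr)\,ds .
\end{align*}
Since $\Psi(u,1-u)$ is the binary entropy, $\Gamma(0)=G$. Substitute
$\alpha=P(A,s)$ and $\beta=P(s+z,B)$ and change the order of integration:
\[
 \Gamma(z)=\E\iint_{B-A>z}\rho(A)\rho(B)
 \left[\int_A^{B-z}\frac{ds}{P(A,s)+P(s+z,B)}\right]dA\,dB .
\]
At $z=0$ the bracket equals $(B-A)/P(A,B)$, which proves $\int\omega=G$.
For $z>0$ it is at least $(B-A)/P(A,B)$, by Lemma~\ref{lem:window} in the
Appendix. Thus
\begin{equation}
 \int_z^\infty\omega\ \le\ \Gamma(z).
 \label{eq:majorant}
\end{equation}

\emph{The majorant is log-concave.}
In logarithmic coordinates,
\[
 \Psi(e^a,e^b)=\iint
 \frac{1_{\{a'<a,\ b'<b\}}}{e^{-a'}+e^{-b'}}\,da'\,db' .
\]
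The integrand is log-concave in $(a,b,a',b')$, so $\Psi(e^a,e^b)$ is
log-concave in $(a,b)$. It is also increasing in both arguments. The
functions
\[
 u(s,y)=\int_{-\infty}^sp(t,y)\,dt,\qquad
 v(s,y)=\int_s^\infty p(t,y)\,dt
\]
are log-concave in $(s,y)$. It follows that $\Psi(u(s,y),v(s+z,y))$ is
log-concave in $(s,y,z)$. Because $\Psi$ is homogeneous of degree one,
the integral of this function over $(s,y)$ is $\Gamma(z)$. Hence
$\Gamma$ is log-concave.

Finally, $\partial_v\Psi=\ln(1+u/v)$ gives
\[
 \Gamma(0)-\Gamma(z)=\int_0^z\E\int\rho(t)
 \ln\left(1+\frac{F(t-r)}{1-F(t)}\right)dt\,dr .
\]
As $r\downarrow0$, the expectation increases to
$-\int_0^1\ln(1-u)\,du=1$. The right derivative of $\Gamma$ at $0$ is
therefore $-1$. The concave function $\ln\Gamma$ lies below its tangent,
so $\Gamma(z)\le Ge^{-z/G}$. With (\ref{eq:majorant}) this proves
(\ref{eq:tail}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:basic}]
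Integrating (\ref{eq:tail}) over $z$ gives $\int z\omega(z)\,dz\le G^2$.
The first inequality now follows from (\ref{eq:moments}).

For the second, we bound $J(\epsilon)=\int_\epsilon^\infty\omega(z)\,dz/z$
from both sides. Let $\Lambda(z)=\int_0^z\omega$. By
Lemma~\ref{lem:omega},
\begin{equation}
 G(1-e^{-z/G})\le\Lambda(z)\le z .
 \label{eq:Lambda}
\end{equation}
Integrating by parts, applying (\ref{eq:Lambda}), and integrating by
parts again,
\begin{align*}
 J(\epsilon)
 &=-\frac{\Lambda(\epsilon)}\epsilon
   +\int_\epsilon^\infty\frac{\Lambda(z)}{z^2}\,dz
 \ \ge\ -1+\frac{G(1-e^{-\epsilon/G})}{\epsilon}
   +\int_\epsilon^\infty\frac{e^{-z/G}}z\,dz\\
 &=\ln(G/\epsilon)-\gamma+o(1)\qquad(\epsilon\downarrow0).
\end{align*}
On the other hand, integrating $\kappa(s,t)$ over $t>s+\epsilon$ gives
\[
 J(\epsilon)=\E\int\rho(s)\ln\frac{1-F(s)}{P(s,s+\epsilon)}\,ds .
\]
Put $b=\epsilon\rho(s)/(1-F(s))$. Log-concavity of $1-F$ gives
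$P(s,s+\epsilon)\ge(1-F(s))(1-e^{-b})$. Since $1/(1-e^{-b})\le1+1/b$,
\[
 J(\epsilon)+\ln\epsilon\le
 \E\int\rho(s)\ln\left(\epsilon+\frac{1-F(s)}{\rho(s)}\right)ds .
\]
We have $\E|\ln\rho(T)|<\infty$, because $(T,Y)$ and $Y$ both have
log-concave densities. The right side therefore decreases to $h(T|Y)-1$.
Comparing the two bounds gives $\ln G-\gamma\le h(T|Y)-1$.

In the stated example $T$ is conditionally uniform on $[0,Y]$, and $Y$
has density $ye^{-y}$. So $\mmse(T|Y)=\E Y^2/12=1/2$, $G=\E Y/2=1$, and
$h(T|Y)=\E\ln Y=1-\gamma$.
\end{IEEEproof}

For evenly spaced thresholds and a uniform source, the MSE is
$e^{2h(T|Y)}/12$. Theorem~\ref{thm:basic} says that no log-concave pair
exceeds this by more than the factor $6e^{-2(1-\gamma)}$, whatever the
dimension of $Y$. The entropy-coded constant of~\cite{Goyal} is thus the
maximum over this whole class.

\section{Dithered Frame Expansions}
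\label{sec:frames}
We return to the system of the Introduction. Put
$f_k=\varphi_k/\Delta_k$, and let $\Phi$ be the matrix with rows $f_k^T$.
The $k$th index is $i_k=\lfloor\ip{f_k}x-a_k\rfloor$. The numbers
$Y_k=i_k+a_k$ determine both the indexes and the offsets, and
\[
 Y=\Phi x-U,
\]
where $U$ is uniform on $[0,1)^N$ for every $x$. Up to its boundary, the
set of consistent vectors is
\[
 C(Y)=\{x':Y_k\le\ip{f_k}{x'}\le Y_k+1\text{ for all }k\}=x+\cE,
 \qquad \cE=\{e:U+\Phi e\in[0,1]^N\}.
\]
The error $\hat x-x$ is the centroid of $\cE$.

Decompose $U=\Phi W+V$ with $V$ orthogonal to the range of $\Phi$. In
coordinates, $(W,V)$ is uniform on a convex body in $\R^d\times\R^{N-d}$.
Given $V$, the vector $W$ is uniform on the set
$\{w:\Phi w+V\in[0,1]^N\}$, which is $W+\cE$. Hence
$\hat x-x=\E[W|V]-W$. The error has mean zero, and
\begin{equation}
 \Sigma:=\Cov(\hat x-x)=\E\Cov(\cE),\qquad
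 \eta:=\frac1d\,\E\ln\vol\cE=\frac1d\,h(W|V),
 \label{eq:flat}
\end{equation}
where $\Cov(\cE)$ refers to the uniform distribution on $\cE$.

\begin{theorem}
\label{thm:frames}
For every frame in $\R^d$ with redundancy $K$ and all step sizes,
centroid reconstruction from independently dithered quantizers satisfies
(\ref{eq:main}).
\end{theorem}

\begin{IEEEproof}
First take a Gaussian input $X\sim\mathcal N(0,\lambda^{-1}I)$ with
density $\nu$, and let $T_k=\ip{f_k}X$. The pair $(X,Y)$ has the
log-concave density $\nu(x)1_{\{x\in C(y)\}}$. Let $Y_{-k}$ be $Y$ with
its $k$th entry removed. By Pr\'ekopa's theorem, $(T_k,Y_{-k})$ has a
log-concave density $r_k$. Let $\omega_k$ be its function
(\ref{eq:omega}), and put $\ell_k=\int_0^1\omega_k$.
Lemma~\ref{lem:sum} in the Appendix shows that
\begin{equation}
 \sum_{k=1}^N\ell_k=d-\lambda\,\E\|X-\E[X|Y]\|^2\ \le\ d .
 \label{eq:sum}
\end{equation}

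We next bound the error in channel $k$ in terms of $\ell_k$. The density
of $(T_k,Y)$ is $r_k(t,y_{-k})1_{\{y_k\le t\le y_k+1\}}$. The set of
$y_k$ with $[s,s+z]\subset[y_k,y_k+1]$ has length $(1-z)_+$. So the
function (\ref{eq:omega}) for $(T_k,Y)$ is $(1-z)_+\omega_k(z)$. Write
$\tau_k=\sqrt{2\mmse(T_k|Y)}$. Theorem~\ref{thm:basic} and
Lemma~\ref{lem:omega} give
\begin{equation}
 \tau_k\le G_k:=\int_0^1(1-z)\,\omega_k(z)\,dz\le\frac12,
 \qquad
 \tau_k^2\le\int_0^1z(1-z)\,\omega_k(z)\,dz .
 \label{eq:Gk}
\end{equation}
Drop the subscript. By the Cauchy--Schwarz inequality,
\[
 G^2\le\ell\int_0^1(1-z)^2\omega(z)\,dz\le\ell\,(G-\tau^2).
\]
Moreover,
\[
 \frac1\tau-1-\frac{G-\tau^2}{G^2}
 =\frac{(G-\tau)\bigl(G-\tau(G+\tau)\bigr)}{\tau G^2}\ge0,
\]
because $\tau(G+\tau)\le2G^2\le G$. Thus $1/\tau\ge1+1/\ell$, that is,
$\tau_k\le\ell_k/(1+\ell_k)$. This function of $\ell_k$ is increasing and
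concave, and the $\ell_k$ average at most $1/K$. Consequently
\begin{equation}
 \frac1N\sum_{k=1}^N\tau_k\le\frac1{K+1}.
 \label{eq:tau}
\end{equation}

It remains to let $\lambda\downarrow0$. Write $X=Z/\sqrt\lambda$ with $Z$
standard Gaussian. After translation by $-X$, the posterior distribution
has density on $\cE$ proportional to
$\exp(-\sqrt\lambda\,\ip Ze-\lambda\|e\|^2/2)$. All the sets $\cE$ lie in
a fixed ball about the origin, say of radius $b$. The logarithm of the
ratio of this density to the uniform one is therefore at most
$2b\sqrt\lambda\,\|Z\|+\lambda b^2$ in absolute value. By (\ref{eq:flat})
and dominated convergence,
\begin{equation}
 \E\Cov(X|Y)\to\Sigma,\qquad h(X|Y)/d\to\eta
 \qquad(\lambda\downarrow0).
 \label{eq:limit}
\end{equation}
Hence $\tau_k\to\sqrt2\,\sigma_k$, and (\ref{eq:tau}) gives
(\ref{eq:main}).
\end{IEEEproof}

A basis repeated $K$ times with equal steps splits into $d$ copies of the
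system in~\cite{Goyal}. So for every $d$ and every integer $K\ge1$,
\begin{equation}
 \frac1{2(K+1)(K+2)}\ \le\
 \sup\Bigl(\frac1N\sum_k\sigma_k\Bigr)^2\ \le\ \frac1{2(K+1)^2},
 \label{eq:sandwich}
\end{equation}
where the supremum is over frames of redundancy $K$ and their step sizes.
If $K$ is also allowed to vary, then in each dimension
\[
 \sup\sum_{k=1}^N\sigma_k=\frac d{\sqrt2}.
\]
Evenly staggered copies of a basis give $\sum_k\sigma_k=d/\sqrt{12}$. The
squared ratio of these two values is $6$.

To pass to Euclidean error, recall that a frame is \emph{unit-norm tight}
if $\|\varphi_k\|=1$ and $\sum_k\varphi_k\varphi_k^T=KI$. Adapting the
term in~\cite{EldarB}, call it \emph{geometrically uniform} if, for all
$j$ and $k$, some orthogonal map permutes the frame vectors up to sign and
sends $\varphi_j$ to $\pm\varphi_k$. Repeated orthonormal bases have both
properties. So do harmonic frames, which describe the $N$ samples of a
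signal in a subspace of $\R^N$ invariant under cyclic shifts.

\begin{corollary}
\label{cor:tight}
For a unit-norm tight frame with common step $\Delta$,
$d^{-1}\tr\Sigma^{1/2}\le\Delta/(\sqrt2\,(K+1))$. If the frame is also
geometrically uniform, then
\begin{equation}
 D\le\frac{\Delta^2}{2(K+1)^2}.
 \label{eq:D}
\end{equation}
\end{corollary}

\begin{IEEEproof}
We have $\Delta\sigma_k=\|\Sigma^{1/2}\varphi_k\|\ge
\varphi_k^T\Sigma^{1/2}\varphi_k$, and averaging over $k$ gives the first
claim. Tightness also gives $D=\Delta^2N^{-1}\sum_k\sigma_k^2$. Changing
the sign of a frame vector does not change the law of $\cE$, so geometric
uniformity makes all the $\sigma_k$ equal.
\end{IEEEproof}

Without symmetry, the errors can be balanced by the choice of steps.

\begin{corollary}
\label{cor:steps}
For every frame and every $\Delta>0$ there are step sizes with harmonic
mean $\Delta$ for which
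$\E\ip{\varphi_k}{\hat x-x}^2\le\Delta^2/(2K^2)$ for all $k$. If the
frame is unit-norm tight, these steps give $D\le\Delta^2/(2K^2)$.
\end{corollary}

\begin{IEEEproof}
Let $c_k=1/\Delta_k$ range over the simplex given by
$\sum_kc_k=N/\Delta$ and $c_k\ge1/((K+1)\Delta)$. For $U$ in the open
cube, $\cE$ has $0$ in its interior, varies continuously with $c$, and
stays in a fixed ball. So each $\sigma_k(c)$ is continuous. With
$\epsilon=1/(\sqrt2\,K(K+1))$, consider the map
\[
 c_k\ \longmapsto\ \frac N\Delta\cdot
 \frac{\sigma_k(c)+\epsilon}{\sum_j(\sigma_j(c)+\epsilon)} .
\]
By Theorem~\ref{thm:frames} the sum in the denominator is at most
$N/(\sqrt2K)$, so the map sends the simplex into itself. It has a fixed
point by Brouwer's theorem. There $c_k\ge\sqrt2K\sigma_k/\Delta$, which
is the first claim. Averaging over $k$ gives the second.
\end{IEEEproof}

\section{Joint Entropy Coding}
\label{sec:rate}
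Now let the source $X$ be independent of the offsets, with finite second
moment and finite differential entropy. Joint entropy coding, or
Slepian--Wolf coding~\cite{SlepianW}, has rate
$R=d^{-1}H(i_1,\ldots,i_N\mid a_1,\ldots,a_N)$ per dimension. Since $Y$
is equivalent to $(X-W,V)$,
\[
 d\,R=I(X;Y)=h(X-W\mid V)-h(W|V).
\]

Multiply all the steps by a common factor tending to zero. Then $W\to0$
uniformly, and $h(X)\le h(X-W|V)\le h(X-W)$. Differential entropy is
upper semicontinuous under weak convergence with convergent second
moments, because relative entropy to a Gaussian is lower semicontinuous.
So $h(X-W|V)\to h(X)$, and
\begin{equation}
 D\sim q\cdot\tfrac1{12}\,e^{2h(X)/d}e^{-2R},\qquad q=12De^{-2\eta}.
 \label{eq:q}
\end{equation}
The number $q$ is unchanged by the common scaling. It is the high-rate
distortion penalty relative to entropy-coded uniform quantization in an
orthonormal basis, for which $q=1$.

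\begin{theorem}
\label{thm:rate}
(a) If $d=1$, then $q\le6e^{-2(1-\gamma)}$ for any number of channels and
any step sizes.

(b) In every dimension and at every redundancy, $q\le\pi$ for
geometrically uniform unit-norm tight frames with a common step.
\end{theorem}

\begin{IEEEproof}
Part (a) is Theorem~\ref{thm:basic} applied to $(W,V)$.

For (b), take $\Delta=1$. In view of (\ref{eq:D}), it suffices to prove
\begin{equation}
 e^{2\eta}\ge\frac{6}{\pi(K+1)^2}.
 \label{eq:eta}
\end{equation}
Use the Gaussian input from the proof of Theorem~\ref{thm:frames}, and
put
\[
 M(\lambda)=d^{-1}\E\|X-\E[X|Y]\|^2,\qquad
 \eta(\lambda)=d^{-1}h(X|Y),\qquad
 \xi(\lambda)=1-\lambda M(\lambda).
\]
Symmetry, tightness and (\ref{eq:sum}) give $\mmse(T_k|Y)=M(\lambda)$ and
$\ell_k=\ell:=\xi(\lambda)/K$ for every $k$. In particular
$0<\xi(\lambda)<1$.

Apply (\ref{eq:Lambda}) to $\omega_k$. Its total integral is at least
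$\ell$, and $g(1-e^{-z/g})$ increases with $g$. Hence
\[
 G_k=\int_0^1\!\Bigl(\int_0^z\omega_k\Bigr)dz
 \ \ge\ \ell\bigl(1-\ell(1-e^{-1/\ell})\bigr)\ \ge\ \frac{\ell}{1+2\ell},
\]
where the last step uses $e^{-b}\ge(2-b)/(2+b)$ for $b\ge0$. By
(\ref{eq:easy}), $M(\lambda)\ge3G_k^2/\pi^2$. Since
$\lambda=(1-\xi(\lambda))/M(\lambda)$, we obtain
\[
 \lambda\le S(\xi(\lambda)),\qquad
 S(u):=\frac{\pi^2}3\,\frac{(1-u)(K+2u)^2}{u^2}.
\]
The function $S$ is strictly decreasing on $(0,1)$. Thus $S(u)\le\lambda$
implies $u\ge\xi(\lambda)$, and
\begin{equation}
 \lambda M(\lambda)=1-\xi(\lambda)\ge\int_0^11_{\{S(u)\le\lambda\}}\,du .
 \label{eq:M}
\end{equation}

We now use the identity of Guo, Shamai and Verd\'u~\cite{GuoSV}. If $X$
has a finite second moment and $O_b=\sqrt b\,X+Z'$, with $Z'$ an
independent standard Gaussian vector, then
$I(X;O_b)=\frac12\int_0^b\E\|X-\E[X|O_a]\|^2\,da$. Apply this
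conditionally on $Y$, for the input of precision $\lambda_0$. Given
$O_b$, that input is a translate of the input of precision $\lambda_0+b$.
Translating the input only translates $Y$, and changes neither
conditional entropy nor MSE. Therefore
\[
 \eta(\lambda_0)-\eta(\lambda_1)
 =\frac12\int_{\lambda_0}^{\lambda_1}M(\lambda)\,d\lambda .
\]
As $\lambda_0\downarrow0$, we have $\eta(\lambda_0)\to\eta$ by
(\ref{eq:limit}). As $\lambda_1\to\infty$, the semicontinuity used above
gives $I(X;Y)=h(\Phi X-U)-h(U)\to0$, so
$2\eta(\lambda_1)=\ln(2\pi e/\lambda_1)+o(1)$. By (\ref{eq:M}),
$\int_0^{\lambda_1}M\ge\int_0^1\ln(\lambda_1/S(u))\,du$. Altogether,
\[
 2\eta\ \ge\ \ln(2\pi e)-\int_0^1\ln S(u)\,du
 \ =\ \ln\frac6\pi-2\int_0^1\ln(K+2u)\,du .
\]
The last integral is at most $\ln(K+1)$ by concavity, which proves
(\ref{eq:eta}).
\end{IEEEproof}

The constant in (a) is approached with many equal steps~\cite{Goyal}, so
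no choice of unequal steps is worse than that limit. Part (b) limits the
high-rate cost of the redundancy to
$\frac12\log_2\pi\approx0.826$ bits per dimension. Repeated orthonormal
bases show that it cannot be lowered below the scalar value of about
$0.683$ bits.

\section{Discussion}
\label{sec:discussion}
Decay of the MSE as $K^{-2}$ under nonlinear reconstruction goes back to
Thao and Vetterli~\cite{ThaoV}, Goyal, Vetterli and Thao~\cite{GoyalVT},
and, with dither, Rangan and Goyal~\cite{RanganG}. Powell and
Whitehouse~\cite{PowellW} bound the total MSE by a constant times
$d^3\Delta^2/N^2$ for large $N$ when the frame vectors are drawn
independently and uniformly from the sphere. Other random designs are
treated there and in~\cite{Jacques,YiN}, and isotropic Poisson hyperplanes
in~\cite{BaccelliO}. The bounds in~\cite{PowellW,Jacques,YiN} cover every
consistent estimate, whereas ours concern the centroid. In exchange,
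Theorem~\ref{thm:frames} holds for each fixed frame at each redundancy,
with the best leading constant.

Lower bounds on the entropy of a log-concave variable in terms of its
variance were given in~\cite{BobkovM,MarsigliettiK}. Melbourne, Nayar and
Roberto~\cite{MelbourneNR} found the sharp form
$\Var T\le e^{-2}e^{2h(T)}$, and a recent preprint~\cite{OpenAI} extends
it to vectors. Applied to each posterior, such a bound controls
$\E\ln\Var(T|Y)$ but not $\E\Var(T|Y)$. The constant really does change:
Theorem~\ref{thm:basic} replaces $e^{-2}\approx0.135$ by
$\frac12e^{-2(1-\gamma)}\approx0.215$.

This also gives a version with side information of the rate--distortion
bounds in~\cite{MarsigliettiK}. Let $(T,Y)$ be log-concave with $T$
scalar, and let $0<D\le D_0=\mmse(T|Y)$. A Gaussian test channel bounds
the Wyner--Ziv rate~\cite{WynerZ} above by $\frac12\ln(D_0/D)$, and the
conditional Shannon lower bound is $h(T|Y)-\frac12\ln(2\pi eD)$. By
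Theorem~\ref{thm:basic} the two differ by at most
$\frac12\ln(\pi e^{2\gamma-1})$ nats, or about $0.937$ bits.

Several ingredients are known. Without conditioning, $G$ is the
cumulative paired entropy, and its bound by $\pi/\sqrt3$ standard
deviations is the maximum-entropy property of the logistic
law~\cite{KleinMD}. The tail comparison (\ref{eq:tail}) has the form of
the ``harmonic new better than used in expectation'' condition of
reliability theory~\cite{Klefsjo}. Bounding MSE by an integral over
separations $z$ is the idea of the Ziv--Zakai bound~\cite{ZivZ}, which
goes in the opposite direction. A related use of Pr\'ekopa's theorem, to
obtain a log-concave tail for the difference of independent variables,
appears in~\cite{ReverseEPI}.

Three questions are not settled here. We have not proved (\ref{eq:D}) for
unit-norm tight frames with equal steps and no symmetry. We do not know
whether the lower bound in (\ref{eq:sandwich}) is exact for every integer
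$K$. For $d>1$, the best constant in Theorem~\ref{thm:rate}(b) is only
located between $6e^{-2(1-\gamma)}$ and $\pi$.

\appendix

The two computations deferred from Sections~\ref{sec:basic}
and~\ref{sec:frames} are given here. The first uses the concavity of a
log-concave density as a function of its quantile, as in~\cite{Bobkov}.

\begin{lemma}
\label{lem:window}
Let $\rho$ be positive, continuous and log-concave on $[A,B]$, and let
$P(s,t)=\int_s^t\rho$. For $0<z<B-A$,
\[
 \int_A^{B-z}\frac{ds}{P(A,s)+P(s+z,B)}\ \ge\ \frac{B-A}{P(A,B)} .
\]
\end{lemma}

The hypotheses hold whenever $A$ and $B$ are interior to the support of a
log-concave density, which is all that Lemma~\ref{lem:omega} needs.

\begin{IEEEproof}
Normalize so that $P(A,B)=1$. Let $Q:[0,1]\to[A,B]$ be the inverse of
$P(A,\cdot)$, and let $g=\rho\circ Q=1/Q'$. Then $g$ is concave, since
$g'=(\ln\rho)'\circ Q$ is nonincreasing. Put
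\[
 u=P(A,s),\qquad w=P(A,s+z),\qquad \theta=\frac{u}{u+1-w}.
\]
As $s$ runs from $A$ to $B-z$, $\theta$ runs from $0$ to $1$. By its
definition, $\theta=(1-\theta)u+\theta w$. Concavity of $g$ therefore
gives
\[
 \frac{d\theta}{ds}=\frac{(1-\theta)g(u)+\theta g(w)}{u+1-w}
 \le\frac{g(\theta)}{u+1-w}.
\]
Thus $\frac d{ds}Q(\theta)\le1/(u+1-w)$. Integrate, using
$Q(1)-Q(0)=B-A$.
\end{IEEEproof}

\begin{lemma}
\label{lem:sum}
For the Gaussian input in the proof of Theorem~\ref{thm:frames}, the
identity in (\ref{eq:sum}) holds.
\end{lemma}

\begin{IEEEproof}
Let $\mu(y)=\E[X|Y=y]$. On the cell $C(y)$, the vector field
$(x-\mu(y))\nu(x)$ has divergence $(d-\lambda\ip{x-\mu(y)}x)\nu(x)$.
Integrating over $x\in C(y)$ and then over $y$ gives
$d-\lambda\E\|X-\mu(Y)\|^2$. We evaluate the same integral by the
divergence theorem.

For almost every $y$, the $2N$ hyperplanes defining $C(y)$ are distinct.
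Fix $k$ and $y_{-k}$, and write $r(t)=r_k(t,y_{-k})$. Then $r(t)$ is
$\|f_k\|^{-1}$ times the surface integral of $\nu$ over the part of the
hyperplane $\ip{f_k}x=t$ that satisfies the other $N-1$ constraints.
Define $P$, $\kappa$ and $m$ as in Section~\ref{sec:basic}, with $r$ in
place of $\rho$. Since $\ip{f_k}{\mu(y)}=m(y_k,y_k+1)$, the flux through
the two faces belonging to channel $k$ is
\[
 r(y_k+1)\bigl[y_k+1-m(y_k,y_k+1)\bigr]
 +r(y_k)\bigl[m(y_k,y_k+1)-y_k\bigr].
\]
If $C(y)$ has volume zero, both values of $r$ vanish except for finitely
many $y_k$, and we read the flux as zero. Both terms are nonnegative, so
they may be integrated separately. By (\ref{eq:dm}), their integral over
$y_k$ is
\begin{align*}
 &\int r(t)\bigl[t-m(t-1,t)\bigr]dt+\int r(s)\bigl[m(s,s+1)-s\bigr]ds\\
 &\qquad=\iint_{0<t-s<1}\kappa(s,t)\bigl[(m-s)+(t-m)\bigr]\,ds\,dt
 =\int_0^1z\int\kappa(s,s+z)\,ds\,dz .
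\end{align*}
Integrating over $y_{-k}$ gives $\int_0^1\omega_k=\ell_k$, by
(\ref{eq:omega}). Summing over $k$ completes the proof.
\end{IEEEproof}

\end{document}
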